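\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{An Elementary Proof of the Optimal Matrix--Vector Complexity
of $\ell_p$ Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regularized $\ell_p$ regression with $1\le p<2$ can be solved to accuracy
$\varepsilon$ with $\mathcal O(\varepsilon^{-1/p})$ matrix--vector products,
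and no deterministic method does better in high dimension. Xin and Deng
recently proved this, deriving the lower bound from a rotation theorem of
Ouyang and Xu and from Kashin's theorem on almost Euclidean subspaces of
$\ell_1^m$. We give a short, self-contained proof that needs neither result.
An adversary builds the hard matrix from orthonormal vectors, chosen as the
queries arrive, and keeps their running sum inside a small cube by stepping
toward a vertex of a polytope. The final sum certifies that the residual is
large. The argument also gives an explicit, larger constant under weaker
assumptions on the dimensions.
\end{abstract}

\section{Introduction}

For an exponent $p\in[1,2)$, data $A\in\R^{m\times n}$ and $b\in\R^m$, and a
convex regularizer $\omega$, composite $\ell_p$ regression is the problem
\begin{equation}\label{eq:problem}
  \min_{u\in\R^n}\Bigl\{F(u):=\frac1p\norm{Au-b}_p^p+\omega(u)\Bigr\}.
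\end{equation}
Treating the loss as a black-box H\"older-smooth function leads to
$\mathcal O(\varepsilon^{-2/(3p-2)})$ iterations \citep{nesterov2015}.
\citet{xin2026} showed that $\mathcal O(\varepsilon^{-1/p})$ products with $A$
and $A^\top$ suffice (their Theorem~3.2), and that deterministic methods need
this many (their Theorem~3.4). These two bounds form their main result.

Most of the work lies in the lower bound. Its proof first obtains a Euclidean
residual bound from the Krylov-subspace analysis and the rotation argument of
\citet{ouyang2021}. It then embeds the instance in a subspace of $\R^m$ on
which $\norm{\cdot}_1$ and $\sqrt m\,\norm{\cdot}_2$ are equivalent, and
simulates the algorithm through the embedding. The subspace comes from a deep
theorem of \citet{kashin1977}, whose constant enters the final bound.

Kashin's theorem bounds the $\ell_1$ norm of every vector in a subspace, but
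the lower bound concerns a single residual. It is enough to find one vector
$s$ that has small entries and correlates with that residual, because
\begin{equation}\label{eq:holder}
  \ip{s}{b-Au}\le\norm{s}_\infty\norm{Au-b}_1 .
\end{equation}
We show that an adversary can construct such a vector while it answers the
queries.

\subsection{Contributions}

First, we prove the lower bound directly in the original dimensions, using
only linear algebra and the fact that a nonempty polytope has a vertex. There
are no Krylov subspaces, rotations, embeddings or random choices. The only
auxiliary statement is Lemma~\ref{lem:step}, which finds a unit step inside a
cube under linear constraints.

Second, the resulting Theorem~\ref{thm:lower} is stronger than the original.
Its constant is explicit and larger, and the conditions $m\ge8Q+18$ and
$n\ge4Q+10$ for $Q$ queries are relaxed to $m\ge2Q+1$ and $n\ge2Q+3$.

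Finally, we prove the upper bound for the same algorithm and with the same
constant as \citet{xin2026}, so that the whole complexity result is
established here. This part condenses the standard smoothing argument, which
they also use, and we claim no new idea for it. Their further results on
optimal scalar smoothing and on variable smoothing are not needed, and we do
not revisit them.

\subsection{Related work}

\paragraph{Lower bounds for matrix--vector oracles.}
Choosing new directions orthogonal to past queries is the resisting-oracle
method of \citet{nemirovski1983}. Lower bounds for two-sided products were
proved by \citet{nemirovsky1992} for linear equations and by
\citet{ouyang2021} for bilinear saddle-point problems.
\citet{derezinski2026} treat randomized linear solvers, and
\citet{shamir2026} simplifies their proof. These results concern Euclidean
geometry and do not supply the factor $m^{(2-p)/2}$ required here.

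\paragraph{Adaptive constructions for matrix games.}
The closest construction to ours is that of
\citet[Construction~1 and Lemma~5.3]{kornowski2024}. Our matrix has their
telescoping form $\sum_i(v_i-v_{i+1})w_i^\top$, starting from a constant
vector, and the consistency of the answers is checked as in their work. They
take the remaining vectors to be projected Gaussians, and their lower bound
for games has logarithmic factors and requires order $Q^2\log Q$ rows.
\citet[Algorithm~1 and Lemma~2]{tsuchiya2026} combines the same form with
extreme points of sections of a cube. There the purpose is to hold certain
coordinates equal to one for logarithmically many rounds. Our selection rule
instead keeps the $v_i$ orthonormal and confines their \emph{sum} to a cube,
for a number of rounds proportional to $m$.

\paragraph{Walks in a cube.}
A vertex of a cube cut by $k$ linear equations has at most $k$ unsaturated
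coordinates. This classical fact underlies the rounding method of
\citet{beck1981}. Constrained walks in a cube, with progress measured by the
Euclidean norm, are also familiar in discrepancy theory
\citep{lovett2015,levy2017}. Lemma~\ref{lem:step} is a simple instance of
these ideas. Our contribution is to use it in place of Kashin's theorem.

\paragraph{Smoothing and acceleration.}
The upper bound follows the smoothing approach of \citet{nesterov2005}, with
the surrogate of \citet{bubeck2018}. The analysis of the accelerated
iteration is the usual one \citep{auslender2006,tseng2008}.

\section{Problem setting and \texorpdfstring{$p$}{p}-Huber smoothing}
\label{sec:setting}

We keep the assumptions of \citet{xin2026}. The regularizer
$\omega:\R^n\to(-\infty,\infty]$ is proper, closed and convex, and the map
$\prox_{\omega/\gamma}(x):=\argmin_z\{\omega(z)+\frac\gamma2\norm{z-x}^2\}$
is available for all $\gamma>0$. Norms without a subscript are Euclidean for
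vectors and spectral for matrices. Problem~\eqref{eq:problem} has optimal
value $F^\star$ and a nonempty set of minimizers $\mathcal U^\star$. The
algorithm knows $\Lambda:=\norm A>0$, a starting point $u_0\in\dom\omega$,
and a positive number $D\ge\dist(u_0,\mathcal U^\star)$.

For $\rho>0$ and $c_p:=1/p-1/2$, the $p$-Huber function is
\[
  \phi_\rho(r):=
  \begin{cases}
    \frac12\rho^{p-2}r^2, & \abs r\le\rho,\\[2pt]
    \frac1p\abs r^p-c_p\rho^p, & \abs r>\rho.
  \end{cases}
\]
Put $f_\rho(u):=\sum_{i=1}^m\phi_\rho((Au-b)_i)$, $F_\rho:=f_\rho+\omega$,
and $L:=\Lambda^2\rho^{p-2}$. The upper bound uses two properties of this
surrogate.

\begin{proposition}\label{prop:smoothing}
The function $f_\rho$ is differentiable, and for all $u,x\in\R^n$,
\begin{gather}
  0\le f_\rho(u)-f_\rho(x)-\ip{\nabla f_\rho(x)}{u-x}
  \le\frac L2\norm{u-x}^2,\label{eq:model}\\
  F_\rho(u)\le F(u)\le F_\rho(u)+c_pm\rho^p.\label{eq:gap}
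\end{gather}
\end{proposition}

\section{Deterministic matrix--vector complexity}\label{sec:complexity}

This section states the two bounds and compares them. All proofs are in
Appendix~\ref{app:proofs}.

\subsection{Upper bound by accelerated proximal gradient}

Starting from $y_0=z_0=u_0$, and with $\alpha_t:=2/(t+1)$ and
$\gamma_t:=2L/t$, the fixed-smoothing method performs the following updates
for $t=1,\dots,T$:
\begin{equation}\label{eq:apg}
\begin{aligned}
  x_t&=(1-\alpha_t)y_{t-1}+\alpha_tz_{t-1},\\
  z_t&=\prox_{\omega/\gamma_t}
       \bigl(z_{t-1}-\gamma_t^{-1}\nabla f_\rho(x_t)\bigr),\\
  y_t&=(1-\alpha_t)y_{t-1}+\alpha_tz_t.
\end{aligned}
\end{equation}
An iteration costs one product with $A$, one with $A^\top$, and one proximal
step.

\begin{theorem}[{\citealp[Theorem~3.2]{xin2026}}]\label{thm:upper}
For $1\le p<2$, $T\ge1$, and $\rho:=2\Lambda D/\sqrt{mT(T+1)}$,
iteration~\eqref{eq:apg} gives
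\begin{equation}\label{eq:upper}
  F(y_T)-F^\star\le\frac1p\,m^{\frac{2-p}2}
  \biggl(\frac{2\Lambda D}{\sqrt{T(T+1)}}\biggr)^{p}.
\end{equation}
\end{theorem}

\subsection{Lower bound for deterministic methods}

A deterministic algorithm with budget $Q$ receives the data
$(p,m,n,b,u_0,D,\Lambda,Q)$. It makes at most $Q$ calls to the paired oracle
\[
  (\xi,\nu)\longmapsto(A\xi,A^\top\nu),\qquad \xi\in\R^n,\ \nu\in\R^m,
\]
and returns a point $u_Q$. Proximal evaluations are free. Our instances have
$\omega\equiv0$, so the proximal map is the identity and reveals nothing
about $A$. The queries and the output are then arbitrary functions of the data
and the earlier answers.

\begin{theorem}\label{thm:lower}
Let $1\le p<2$ and $\Lambda,D>0$, let $Q\ge1$, $m\ge2Q+1$ and $n\ge2Q+3$ be
integers, and let $u_0\in\R^n$. For every deterministic algorithm with budget
$Q$, there is an instance of~\eqref{eq:problem} with $\omega\equiv0$,
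$\norm A=\Lambda$, $\dist(u_0,\mathcal U^\star)=D$ and $F^\star=0$ on which
\begin{equation}\label{eq:lower}
  F(u_Q)-F^\star\ge\frac1p\Bigl(1-\frac{2Q}m\Bigr)^{p/2}
  m^{\frac{2-p}2}\Bigl(\frac{\Lambda D}{2Q+2}\Bigr)^{p}.
\end{equation}
\end{theorem}

Theorem~3.4 of \citet{xin2026} assumes $m\ge8Q+18$ and $n\ge4Q+10$. It has
the same conclusion with right-hand side
\[
  \frac1p\biggl(\frac{\sqrt3\,c_0}{4\sqrt2}\biggr)^{p}
  m^{\frac{2-p}2}\Bigl(\frac{\Lambda D}{2Q+5}\Bigr)^{p}
\]
for some universal $c_0\in(0,1)$. Since $m\ge8Q$ gives
$(1-2Q/m)^{1/2}\ge\sqrt3/2$, Theorem~\ref{thm:lower} implies their statement
for every $c_0\in(0,1)$.

A method that uses $2T$ individual products has budget $Q=2T$. For $m\ge16T$
and $n\ge4T+3$, the right-hand sides of \eqref{eq:upper} and \eqref{eq:lower}
then have ratio at most
\[
  \biggl(\frac{8(2T+1)}{\sqrt{3T(T+1)}}\biggr)^{p}\le(4\sqrt6)^p<10^p .
\]
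In this range, iteration~\eqref{eq:apg} is therefore optimal in its dependence
on $T$, $m$, $\Lambda$ and $D$.

The proof of Theorem~\ref{thm:lower} applies~\eqref{eq:holder} to a sum $s$ of
$Q+1$ orthonormal vectors. Every such sum has
$\norm s_\infty\ge\sqrt{(Q+1)/m}$. The adversary achieves
$\norm s_\infty\le\sqrt{(Q+1)/(m-2Q)}$, although each new summand must be
orthogonal to all the adjoint queries made so far.

\section{Conclusion}

The lower bound for $\ell_p$ regression with $1\le p<2$ needs only one dual
vector with small entries, and a walk in a cube produces it during the
interaction with the algorithm. Together with the standard analysis of
smoothing, this determines the deterministic matrix--vector complexity by
elementary means and with explicit constants. Like the original theorem, the
argument makes no claim about randomized algorithms.

\begin{thebibliography}{99}

\bibitem[Auslender and Teboulle(2006)]{auslender2006}
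A.~Auslender and M.~Teboulle.
Interior gradient and proximal methods for convex and conic optimization.
\emph{SIAM Journal on Optimization}, 16(3):697--725, 2006.

\bibitem[Beck and Fiala(1981)]{beck1981}
J.~Beck and T.~Fiala.
``Integer-making'' theorems.
\emph{Discrete Applied Mathematics}, 3(1):1--8, 1981.

\bibitem[Bubeck et~al.(2018)]{bubeck2018}
S.~Bubeck, M.~B. Cohen, Y.~T. Lee, and Y.~Li.
An homotopy method for $\ell_p$ regression provably beyond self-concordance
and in input-sparsity time.
In \emph{STOC}, pages 1130--1137, 2018.

\bibitem[Derezi\'nski et~al.(2026)]{derezinski2026}
M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer.
The matrix-vector complexity of $Ax=b$.
In \emph{COLT}, PMLR 336, pages 1737--1770, 2026.

\bibitem[Kashin(1977)]{kashin1977}
B.~S. Kashin.
Diameters of some finite-dimensional sets and classes of smooth functions.
\emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 41(2):334--351, 1977.

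\bibitem[Kornowski and Shamir(2024)]{kornowski2024}
G.~Kornowski and O.~Shamir.
The oracle complexity of simplex-based matrix games.
arXiv:2412.06990, 2024. Numbering follows the revised version.

\bibitem[Levy et~al.(2017)]{levy2017}
A.~Levy, H.~Ramadas, and T.~Rothvoss.
Deterministic discrepancy minimization via the multiplicative weight update
method.
In \emph{IPCO}, pages 380--391, 2017.

\bibitem[Lovett and Meka(2015)]{lovett2015}
S.~Lovett and R.~Meka.
Constructive discrepancy minimization by walking on the edges.
\emph{SIAM Journal on Computing}, 44(5):1573--1582, 2015.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski1983}
A.~S. Nemirovski and D.~B. Yudin.
\emph{Problem Complexity and Method Efficiency in Optimization}.
Wiley, 1983.

\bibitem[Nemirovsky(1992)]{nemirovsky1992}
A.~S. Nemirovsky.
Information-based complexity of linear operator equations.
\emph{Journal of Complexity}, 8(2):153--175, 1992.

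\bibitem[Nesterov(2005)]{nesterov2005}
Yu.~Nesterov.
Smooth minimization of non-smooth functions.
\emph{Mathematical Programming}, 103:127--152, 2005.

\bibitem[Nesterov(2015)]{nesterov2015}
Yu.~Nesterov.
Universal gradient methods for convex optimization problems.
\emph{Mathematical Programming}, 152:381--404, 2015.

\bibitem[Ouyang and Xu(2021)]{ouyang2021}
Y.~Ouyang and Y.~Xu.
Lower complexity bounds of first-order methods for convex-concave bilinear
saddle-point problems.
\emph{Mathematical Programming}, 185:1--35, 2021.

\bibitem[Shamir(2026)]{shamir2026}
O.~Shamir.
A simple complexity lower bound for solving $Ax=b$.
arXiv:2609.10874, 2026.

\bibitem[Tseng(2008)]{tseng2008}
P.~Tseng.
On accelerated proximal gradient methods for convex-concave optimization.
Manuscript, 2008.

\bibitem[Tsuchiya(2026)]{tsuchiya2026}
T.~Tsuchiya.
Minimax optimal regret in matrix games.
arXiv:2611.31149, 2026.

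\bibitem[Xin and Deng(2026)]{xin2026}
B.~Xin and Q.~Deng.
Optimal first-order methods for a class of structured H\"older-smooth
problems.
arXiv:2610.21595, 2026.

\end{thebibliography}

\appendix

\section{Proofs of the stated results}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:smoothing}}

\begin{proof}
The two pieces of $\phi_\rho$ have equal values and derivatives at $\pm\rho$.
Away from these points, $\phi_\rho''(r)$ equals $\rho^{p-2}$ for $\abs r<\rho$
and $(p-1)\abs r^{p-2}\in[0,\rho^{p-2}]$ for $\abs r>\rho$. Thus $\phi_\rho'$
is nondecreasing and $\rho^{p-2}$-Lipschitz. Summing over the coordinates
places the middle term of~\eqref{eq:model} between $0$ and
$\frac12\rho^{p-2}\norm{A(u-x)}^2$, which proves~\eqref{eq:model}. Next,
\[
  \frac{\abs r^p}p-\phi_\rho(r)
  =\int_0^{\min\{\abs r,\rho\}}(\tau^{p-1}-\rho^{p-2}\tau)\,d\tau
  \in[0,c_p\rho^p],
\]
because the integrand is nonnegative on $(0,\rho]$. Summing again
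gives~\eqref{eq:gap}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Take $u^\star\in\mathcal U^\star$ with $\norm{u^\star-u_0}\le D$. All iterates
lie in the convex set $\dom\omega$. Define
\[
  \Gamma_t:=\frac{t(t+1)}2,\qquad
  M_t(u):=f_\rho(x_t)+\ip{\nabla f_\rho(x_t)}{u-x_t}+\omega(u).
\]
The function $M_t$ is convex, and $M_t\le F_\rho\le F$ by
Proposition~\ref{prop:smoothing}. We have $\Gamma_t\alpha_t=t$,
$\Gamma_t(1-\alpha_t)=\Gamma_{t-1}$, $\Gamma_t\alpha_t^2\le2$, and
$y_t-x_t=\alpha_t(z_t-z_{t-1})$. Therefore
\begin{align*}
  \Gamma_tF_\rho(y_t)
  &\le\Gamma_tM_t(y_t)+L\norm{z_t-z_{t-1}}^2\\
  &\le\Gamma_{t-1}M_t(y_{t-1})+tM_t(z_t)+L\norm{z_t-z_{t-1}}^2\\
  &\le\Gamma_{t-1}M_t(y_{t-1})+tM_t(u^\star)
     +L\norm{u^\star-z_{t-1}}^2-L\norm{u^\star-z_t}^2 .
\end{align*}
The first line uses~\eqref{eq:model} and the second uses convexity. The third
holds because $z_t$ minimizes the $2L$-strongly convex function
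$tM_t(\cdot)+L\norm{\cdot-z_{t-1}}^2$. Now bound $M_t(y_{t-1})$ by
$F_\rho(y_{t-1})$ and $M_t(u^\star)$ by $F^\star$, and sum over $t$ to get
$\Gamma_TF_\rho(y_T)\le\Gamma_TF^\star+LD^2$. The choice of $\rho$ makes
$LD^2/\Gamma_T=m\rho^p/2$. By~\eqref{eq:gap},
$F(y_T)-F^\star\le(\frac12+c_p)m\rho^p=m\rho^p/p$, which is~\eqref{eq:upper}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

The following lemma supplies the adversary's move in each round.

\begin{lemma}\label{lem:step}
Let $s\in[-h,h]^m$, and let $\mathcal E\subseteq\R^m$ be a subspace of
codimension at most $k$ that is orthogonal to $s$. If
$\norm s^2+1\le(m-k)h^2$, then $s+v\in[-h,h]^m$ for some unit vector
$v\in\mathcal E$.
\end{lemma}

\begin{proof}
The polytope $P:=(s+\mathcal E)\cap[-h,h]^m$ contains $s$, so it has a vertex
$\zeta$. At most $k$ coordinates of $\zeta$ lie in $(-h,h)$. Otherwise
$\mathcal E$ would contain a nonzero vector $d$ supported on those
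coordinates, and both $\zeta\pm\delta d$ would lie in $P$ for small
$\delta>0$. Hence $\norm\zeta^2\ge(m-k)h^2$. Since $\zeta-s\in\mathcal E$ is
orthogonal to $s$, we get $\norm{\zeta-s}^2=\norm\zeta^2-\norm s^2\ge1$. For
$v:=(\zeta-s)/\norm{\zeta-s}$, the point $s+v$ thus lies on the segment from
$s$ to $\zeta$, which is contained in $P$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $N:=Q+1$. Let $B\in\R^{N\times N}$ have $1$ on the diagonal, $-1$ on the
subdiagonal, and $0$ elsewhere. It is invertible, and $\norm B\le2$ because
$B$ is the identity minus a shift. Before the algorithm starts, fix
\[
  \sigma:=\frac\Lambda{\norm B}\ge\frac\Lambda2,\qquad
  h:=\sqrt{\frac N{m-2Q}},\qquad
  v_1:=\frac{\one_m}{\sqrt m},\qquad
  b:=\frac{\sigma D}{\sqrt N}\,v_1,
\]
where $\one_m$ is the all-ones vector. By adding zero queries, we may assume
that the algorithm makes exactly $Q$ calls.

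\medskip\noindent\emph{The adversary.}
We build orthonormal families $v_1,\dots,v_N\in\R^m$ and
$w_1,\dots,w_N\in\R^n$ such that every partial sum $s_t:=v_1+\dots+v_t$ lies
in $[-h,h]^m$. This holds for $s_1$, as $1/\sqrt m\le h$. On receiving the
query $(\xi_t,\nu_t)$, for $t=1,\dots,Q$, proceed as follows.
\begin{enumerate}
\item Choose a unit vector $w_t$ orthogonal to $u_0$, to
  $\xi_1,\dots,\xi_t$, and to $w_1,\dots,w_{t-1}$. These are $2t<n$ linear
  conditions.
\item Choose a unit vector $v_{t+1}$ in
  $\mathcal E:=\{v_1,\dots,v_t,\nu_1,\dots,\nu_t\}^\perp$ with
  $s_t+v_{t+1}\in[-h,h]^m$. Lemma~\ref{lem:step} applies with $k=2Q$, since
  $\mathcal E\perp s_t$ and $\norm{s_t}^2+1=t+1\le N=(m-2Q)h^2$.
\item Answer with $(A_t\xi_t,A_t^\top\nu_t)$, where
  $A_t:=\sigma\sum_{i=1}^t(v_i-v_{i+1})w_i^\top$.
\end{enumerate}
When the algorithm returns $u_Q$, set $\xi_N:=u_Q$ and perform step~1 once
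more to obtain $w_N$. This is possible because $2N<n$. With $v_{N+1}:=0$,
$V:=[v_1\ \cdots\ v_N]$ and $W:=[w_1\ \cdots\ w_N]$, define
\[
  A:=\sigma\sum_{i=1}^N(v_i-v_{i+1})w_i^\top=\sigma VBW^\top .
\]
For $t\le Q$ and $i>t$ we have $w_i\perp\xi_t$ and $v_i\perp\nu_t$. Hence
$A\xi_t=A_t\xi_t$ and $A^\top\nu_t=A_t^\top\nu_t$. All the answers are thus
correct for the fixed matrix $A$, and the deterministic algorithm returns
$u_Q$ on the instance $(A,b)$.

\medskip\noindent\emph{The parameters of the instance.}
Since $V$ and $W$ have orthonormal columns, $\norm A=\sigma\norm B=\Lambda$.
Since $B\one_N=(1,0,\dots,0)^\top$, the equation $Au=b$ is equivalent to
$W^\top u=(D/\sqrt N)\one_N$. It is solvable, so $F^\star=0$ and
$\mathcal U^\star$ is its solution set. As $W^\top u_0=0$, the distance from
$u_0$ to this set is $\norm{(D/\sqrt N)\one_N}=D$.

\medskip\noindent\emph{The residual.}
We have $\ip{s_N}{v_i}=1$ for $i\le N$. Hence $A^\top s_N=\sigma w_N$, which
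is orthogonal to $u_Q$. By~\eqref{eq:holder},
\[
  \norm{Au_Q-b}_1\ge\frac{\ip{s_N}{b-Au_Q}}h=\frac{\ip{s_N}{b}}h
  =\frac{\sigma D}{h\sqrt N}\ge\frac{\Lambda D\sqrt{m-2Q}}{2Q+2}.
\]
Jensen's inequality gives $\norm r_p^p\ge m^{1-p}\norm r_1^p$ for all
$r\in\R^m$. Applying it to $r=Au_Q-b$ and dividing by $p$
proves~\eqref{eq:lower}.
\end{proof}

\end{document}
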